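# DECODING A VECTOR THROUGH RELU ACTIVATION WITH OPTIMAL SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to absolute constants, how many samples are needed to recover $\boldsymbol w^\star\in[-\Theta,\Theta]^d$ exactly from measurements $y=\sum_{k=1}^d\mathrm{ReLU}(\boldsymbol w^\star[k]+\mathbf x[k])$. The entries of $\mathbf x$ are independent copies of an arbitrary random variable $X$. With $p=\min\{\mathbb P(X\ge\Theta),\mathbb P(X\le-\Theta)\}$ and failure probability $\delta$, the answer is $d+\log(d/\delta)/p$ for every distribution. This sample size is attained by coordinate descent on a centered Huber loss. The method converges from any starting point, its linear rate does not depend on the distribution, and it tolerates adversarial label noise. We also remove sample splitting from the guarantee of Oymak and Asif for centered gradient descent, and show that this method cannot reach the optimal sample size from arbitrary initialization.

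## 1. INTRODUCTION

Suppose a hidden vector $\boldsymbol w^\star$ is added to known probes $\mathbf x_1,\dots,\mathbf x_n$, and only the sum of the positive entries of each $\boldsymbol w^\star+\mathbf x_i$ is observed. Oymak and Asif [1] proposed this as a model for decoding an embedding in a recommendation network. They proved that centered, projected gradient descent converges linearly if every step receives a fresh batch of data. Their sample size therefore grows without bound as the target error $\varepsilon$ tends to zero. It also depends heavily on the tails of the probes. For a symmetric continuous distribution with mass $p$ above $\Theta$, their theorem needs order $d\,p^{-8}\log n\log(1/\varepsilon)$ samples.

Our main contribution is an algorithm that converges to $\boldsymbol w^\star$ using one dataset of size $\mathcal O(d+p^{-1}\log d)$. The tail probability no longer multiplies the dimension, and no moment assumption is made. The bound on the mean squared error halves in each epoch, and an epoch costs $\mathcal O(nd\log n)$ operations.

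Second, we prove a matching lower bound. It holds for every estimator and for each input distribution separately.

Third, we revisit the iteration of [1]. It converges without fresh batches, for all $\boldsymbol w^\star$ simultaneously, and at a faster rate than was known. However, it can have spurious fixed points far above the optimal sample size, which explains our change of algorithm.

### 1.1. Related Work

To our knowledge, [1] gives the best previous guarantee for this model. Biases are learned by gradient descent for a single neuron in [2], and locally for smooth shallow networks in [3]. [4, 5] learn sums of ReLUs with unknown weights from polynomially many Gaussian samples. [6, 7] prove local convergence for max-affine models and their differences under subgaussian inputs. Their bounds grow with the number of affine pieces, which is $2^d$ here. For linear sparse recovery with Bernoulli matrices, [8] obtains a threshold with the same additive form as ours, and uses the empty-column obstruction that appears in our lower bound.

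We borrow several ideas. Centering comes from [1], the loss and the use of an adaptive scale from [9], and componentwise refitting from backfitting [10]. Our descent argument is in the spirit of the $\ell_1$ analysis of sequential sparse matching pursuit [11]. Lemma 3.5 is an offset bound in the sense of [12]. Section 4 uses decoupling of independent columns as in [13].

## 2. PROBLEM STATEMENT

Write $\phi(t)=t_+=\max\{t,0\}$ and $\phi'(t)=1\{t\ge0\}$. Fix $\Theta>0$ and let $\mathcal C_\Theta=[-\Theta,\Theta]^d$. The probes $\mathbf x_1,\dots,\mathbf x_n$ are independent, with i.i.d. entries distributed as $X$. For an unknown $\boldsymbol w^\star\in\mathcal C_\Theta$, we observe
$$y_i=f(\mathbf x_i;\boldsymbol w^\star)+\xi_i,\qquad f(\mathbf x;\boldsymbol w)=\sum_{k=1}^d\phi(\boldsymbol w[k]+\mathbf x[k]).$$
The errors $\xi_i$ are arbitrary and may depend on the probes. Their size is $\nu=n^{-1}\sum_i|\xi_i-\bar\xi|$, where $\bar\xi$ is their average. The setting of [1] is the noiseless case $\xi_i=0$. The centered residuals are
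$$r_i(\boldsymbol w)=f(\mathbf x_i;\boldsymbol w)-y_i-\frac1n\sum_{j=1}^n\big(f(\mathbf x_j;\boldsymbol w)-y_j\big).$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{L_q}$ is a moment norm, and $C$ is an absolute constant that may change between occurrences.

### 2.1. Algorithm

Let $H$ be the Huber function, equal to $u^2/2$ for $|u|\le1$ and to $|u|-1/2$ otherwise. The loss at scale $\lambda>0$ is
$$\mathcal L_\lambda(\boldsymbol w)=\frac1n\sum_{i=1}^nH\big(r_i(\boldsymbol w)/\lambda\big).$$
Fix a small absolute constant $\kappa>0$. Let $\Lambda(\boldsymbol w)$ be the unique $\lambda$ with $\mathcal L_\lambda(\boldsymbol w)=\kappa$, and put $\Lambda(\boldsymbol w)=0$ if all residuals vanish. The iterate $\boldsymbol w_{\tau+1}$ is obtained from $\boldsymbol w_\tau$ as follows.

1. Set $\lambda=\Lambda(\boldsymbol w_\tau)$. If $\lambda=0$, leave the iterate unchanged.
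2. Otherwise, draw $k$ uniformly from $\{1,\dots,d\}$.
3. Replace the $k$th entry by a global minimizer of $\mathcal L_\lambda$ over $[-\Theta,\Theta]$, keeping the other entries fixed.

An *epoch* consists of $d$ steps. The algorithm needs no knowledge of $X$ or $\nu$.

Although step 3 is nonconvex, it takes $\mathcal O(n\log n)$ real arithmetic operations. As a function of the new entry $t$, the $i$th residual is $c_i+\phi(t+\mathbf x_i[k])-\bar\phi(t)$, where $\bar\phi(t)=n^{-1}\sum_j\phi(t+\mathbf x_j[k])$ is piecewise linear with slopes in $[0,1]$. This residual is nonincreasing before $-\mathbf x_i[k]$ and nondecreasing afterwards. It therefore changes its ReLU or Huber branch at most five times, at points found by binary search. Between consecutive points, $\bar\phi$ is affine and the loss is a quadratic in $(t,\bar\phi(t))$. Its coefficients can be updated in constant time at each point, so one sorted sweep finds the minimum. Step 1 requires a sort and a quadratic equation.

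**Definition 2.1 (Critical quantities).** *Define*
$$p=\min\{\mathbb P(X\ge\Theta),\mathbb P(X\le-\Theta)\},\qquad \mathcal V=\sup_{|\gamma|\le\Theta}\mathbb P(X\ge\gamma)\mathbb P(X<\gamma).$$
*The quantities used in [1] are*
$$\mathcal T=\mathbb P(X\ge\Theta)\mathbb P(X<-\Theta),\qquad \mathcal S=\sup_{|\gamma|\le\Theta}\mathbb P(X\ge\gamma)\mathbb P(X<-\gamma).$$

We have $\mathcal T\le p\le1/2$ and $\mathcal T\le\mathcal V\le\mathcal S$. For the last inequality, take $\gamma=-\Theta$ in $\mathcal S$.

## 3. MAIN RESULT

**Theorem 3.1.** *There are absolute constants $\kappa,C>0$ with the following property. Let $X$ be any random variable with $p>0$. Fix $\boldsymbol w^\star\in\mathcal C_\Theta$ and $\delta\in(0,1)$, and suppose*
$$n\ge C\left(d+\frac{\log(2d/\delta)}p\right).\tag{1}$$
*With probability at least $1-\delta$ over the probes, for all label errors, all $\boldsymbol w_0\in\mathcal C_\Theta$ and all $\tau\ge0$,*
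$$\mathbb E_{\rm alg}\|\boldsymbol w_\tau-\boldsymbol w^\star\|^2\le\frac C{p^2}\left(2^{-\tau/d}\|\boldsymbol w_0-\boldsymbol w^\star\|^2+\nu^2\right).\tag{2}$$
*Here $\mathbb E_{\rm alg}$ averages only over the coordinate choices. On the same event, if the labels are noiseless, then $\boldsymbol w_\tau\to\boldsymbol w^\star$ almost surely, and $\|\boldsymbol w-\boldsymbol w^\star\|\le3\Lambda(\boldsymbol w)/p$ for every $\boldsymbol w\in\mathcal C_\Theta$.*

Condition (1) is necessary, up to its constant, for every distribution.

**Theorem 3.2.** *Let $X$ be any random variable with $p>0$, and let $d\ge2$ and $0<\delta\le1/100$. Suppose the labels are noiseless and*
$$n<\max\left\{d,\frac{\log(d/\delta)}{7p}\right\}.$$
*For every measurable, possibly randomized, estimator $\hat{\boldsymbol w}$, there is $\boldsymbol w^\star\in\mathcal C_\Theta$ with $\mathbb P(\hat{\boldsymbol w}\ne\boldsymbol w^\star)>\delta$.*

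The table compares the noiseless guarantees for relative error $\varepsilon$, at constant failure probability and up to constants. An epoch costs the same as a full gradient step, up to a factor $\log n$.

| Result | Total samples | Gradient steps or epochs |
|---|---|---|
| [1, Theorem 3.1] | $d\,\mathcal S^2\mathcal T^{-4}\log n\log(1/\varepsilon)$ | $(\mathcal S/\mathcal T)^2\log(1/\varepsilon)$ |
| Theorem 4.1 (same update as [1]) | $d\,\mathcal T^{-2}$ | $(\mathcal V/\mathcal T)\log(1/\varepsilon)$ |
| Theorem 3.1 | $d+p^{-1}\log d$ | $\log(1/(p\varepsilon))$ |

In particular, $\mathcal O(d)$ samples suffice even when $p$ is as small as $(\log d)/d$.

### 3.1. Approach

A coordinate update is at least as good as resetting that coordinate to its true value. We will show that the gains from the $d$ possible resets add up to at least three quarters of the loss.

Put $\psi=H'$, which clips its argument to $[-1,1]$, and $g(u)=(u-1)_+$. The function $H$ is convex and $1$-Lipschitz, and
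$$H(u)=\tfrac12\psi(u)^2+g(u)+g(-u),\qquad u\psi(u)=H(u)+\tfrac12\psi(u)^2.$$
Also $H(cu)\le c^2H(u)$ for $c\ge1$, and hence $H(u+v)\le2H(u)+2H(v)$. For $a\in\mathbb R^d$, write $U=\sum_ka_k$ and define
$$\Psi(a)=\frac12\sum_k\psi(a_k)^2-\frac12\psi(U)^2+2\sum_{\pm}\Big(\sum_kg(\pm a_k)-g(\pm U)\Big)_+.$$
This function is $10$-Lipschitz in the $\ell_1$ norm. It controls the interference between coordinates.

**Lemma 3.3 (Gain from resets).** *For all $a\in\mathbb R^d$ and $r\in\mathbb R$,*
$$\sum_k\big[H(r)-H(r-a_k)\big]\ge H(r)-\Psi(a)-6|r-U|.$$

*Proof.* Let $D(t)=H(r-t)-H(r)+\psi(r)t$. This function is convex and $2$-Lipschitz. It satisfies $0\le D(t)\le t^2/2$ and $D(r)=\psi(r)^2/2\le1/2$. Thus $D\le1/2$ on $[0,\max\{r,1\}]$, and for $t>1$,
$$D(t)\le\tfrac12+2(t-\max\{r,1\})_+=\tfrac12+2(g(t)-g(r))_+.$$
The case $t<-1$ is symmetric. So for all $t$,
$$D(t)\le\tfrac12\psi(t)^2+2\sum_\pm(g(\pm t)-g(\pm r))_+.$$
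The sum in the lemma equals $\psi(r)U-\sum_kD(a_k)$, and
$$\psi(r)U\ge H(r)+\tfrac12\psi(r)^2-|r-U|.$$
Sum the bound on $D$, using $\sum_k(b_k-c)_+\le(\sum_kb_k-c)_+$ for $b_k,c\ge0$. Finally, replacing $r$ by $U$ in $\psi(r)^2/2$ and $g(\pm r)$ costs at most $5|r-U|$. ∎

**Population landscape:** Independent coordinates interfere little when their total loss is small.

**Lemma 3.4 (Small interference).** *Let $a_1,\dots,a_d$ be independent, bounded, mean-zero variables with $N=\sum_k\mathbb EH(a_k)\le1$. Then*
$$|\mathbb EH(U)-N|\le CN^{3/2},\qquad \mathbb E\Psi(a)\le N/16+CN^{3/2}.$$

*Proof.* Let $F$ be the even function with $F(0)=0$ and $F'(u)=\min\{u,31(1-u)_+\}$ for $u\ge0$. The difference $\psi^2/2-F$ lies in $[0,1/64]$ and vanishes for $|u|\le31/32$. Hence
$$F\le\psi^2/2\le F+H/16.\tag{3}$$
Each $G\in\{F,H\}$ equals $u^2/2$ on $[-1/2,1/2]$, satisfies $|G'|\le|\psi|$, and has a $31$-Lipschitz derivative. We claim that
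$$|G(t+b)-G(t)-G(b)-G'(t)b|\le C\min\{|t|,1\}H(b).\tag{4}$$
The left side vanishes if $|t|,|b|\le1/4$. It is always at most $C\min\{b^2,|b|\}$, which settles the case $|t|>1/4$. If $|t|\le1/4<|b|$, it is at most $|t|(2+|b|)\le C|t|H(b)$.

Let $U_I=\sum_{k\in I}a_k$. Add the summands one at a time and take expectations in (4). The terms $G'(t)b$ have mean zero, so $\mathbb EH(U_I)\le CN$ for every $I$. Jensen's inequality gives $\mathbb E|U_I|\le C\sqrt N$. Repeating the summation with this bound yields
$$\Big|\mathbb EG(U)-\sum_k\mathbb EG(a_k)\Big|\le CN^{3/2}.$$
Taking $G=H$ proves the first assertion. Taking $G=F$ and using (3) bounds the mean of the first two terms of $\Psi$ by $N/16+CN^{3/2}$.

For the remaining terms, consider whether zero, one or several of the $a_k$ exceed $1$. In each case,
$$\Big(\sum_kg(a_k)-g(U)\Big)_+\le\sum_k1\{a_k>1\}|U-a_k|+\sum_{k\ne l}g(a_k)1\{a_l>1\}.$$
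Since $\sum_k\mathbb P(a_k>1)\le2N$, independence bounds the mean by $CN^{3/2}+2N^2$. The same argument applies to $-a$. ∎

**Finite sample analysis:** Write $P_n$ for the sample average and $P$ for the expectation over a probe. Let $\sigma_i$ be independent uniform signs, and let $\Phi\ge0$ be convex and nondecreasing. We use the following standard inequalities [14, Chapters 2, 4 and 6], [15, Section 2.3]. In the first two, $h_1,\dots,h_n$ are independent bounded processes, and suprema run over their common index.

- *Symmetrization.* We have $\mathbb E\Phi(\sup|\sum_i(h_i-\mathbb Eh_i)|)\le\mathbb E\Phi(2\sup|\sum_i\sigma_ih_i|)$. Conversely, $\mathbb E\Phi(\sup|\sum_i\sigma_i(h_i-\mathbb Eh_i)|)\le\mathbb E\Phi(2\sup|\sum_i(h_i-\mathbb Eh_i)|)$.
- *Contraction.* If $\chi$ is $1$-Lipschitz and $\chi(0)=0$, then $\mathbb E\Phi(\sup|\sum_i\sigma_i\chi(h_i)|)\le\mathbb E\Phi(2\sup|\sum_i\sigma_ih_i|)$.
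- *Lévy's inequality.* For real $c_i$, $\mathbb E\Phi(\max_j|\sum_{i\le j}\sigma_ic_i|)\le2\,\mathbb E\Phi(|\sum_i\sigma_ic_i|)$.

The next lemma shows that searching over one coordinate has only a constant statistical cost.

**Lemma 3.5 (Ordered families).** *Let $h_t:\mathbb R\to[0,1]$, $t\ge0$, be measurable functions that are pointwise continuous and nondecreasing in $t$. For $n$ independent copies $X_i$ of $X$ and $0<\theta\le1/2$,*
$$\mathbb E\exp\Big(\sup_t\big\{n\theta|(P_n-P)h_t|-5n\theta^2Ph_t^2\big\}\Big)\le e^6.$$

*Proof.* For an integer $j\ge0$, let $T_j=\{t:j\le n\theta^2Ph_t^2<j+1\}$. If $T_j$ is nonempty, put $\bar h=\sup_{t\in T_j}h_t$. Monotone convergence gives $n\theta^2P\bar h^2\le j+1$. For $t\in T_j$,
$$h_t(x)=\int_0^1\bar h(x)\,1\{h_t(x)>b\,\bar h(x)\}\,db.$$
For fixed $b$, the sets $\{i:h_t(X_i)>b\,\bar h(X_i)\}$ are nested in $t$. Jensen's and Lévy's inequalities therefore give
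$$\mathbb E_\sigma\exp\Big(2\theta\sup_{T_j}\Big|\sum_i\sigma_ih_t(X_i)\Big|\Big)\le4\exp\Big(2\theta^2\sum_i\bar h(X_i)^2\Big).$$
Since $e^z\le1+2z$ on $[0,1]$, the right side has mean at most $4e^{4(j+1)}$. By symmetrization, the expectation in the lemma is at most $\sum_{j\ge0}4e^{4(j+1)-5j}<e^6$. ∎

For $\lambda>0$ and $s\in\mathbb R^d$, define the following functions of the $k$th entry of a probe:
$$u_k(x)=\int_0^{s_k}\phi'\Big(\frac{x+\boldsymbol w^\star[k]}\lambda+t\Big)dt,\qquad a_k=u_k-Pu_k.$$
Their dependence on $(\lambda,s)$ is suppressed. With $\boldsymbol w=\boldsymbol w^\star+\lambda s$, we have $\lambda u_k(x)=\phi(x+\boldsymbol w[k])-\phi(x+\boldsymbol w^\star[k])$. Set
$$N_\lambda(\boldsymbol w)=\sum_kPH(a_k),\qquad \mathcal A=\{(\lambda,s):\boldsymbol w\in\mathcal C_\Theta,\ N_\lambda(\boldsymbol w)\le1\}.$$

Each $u_k$ is monotone. If $\boldsymbol w\in\mathcal C_\Theta$, it equals $0$ on $(-\infty,-\Theta]$ and $s_k$ on $[\Theta,\infty)$. Thus $|a_k|\ge|s_k|/2$ on one of these tails, while $Pa_k^2\le s_k^2/4$. Since $H(u)/u^2$ is nonincreasing in $|u|$,
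$$pH(\|s\|/2)\le p\sum_kH(s_k/2)\le N_\lambda(\boldsymbol w)\le\|s\|^2/8.\tag{5}$$
In particular, $\|s\|\le R:=3/p$ on $\mathcal A$.

**Lemma 3.6 (Concentration at all scales).** *Let $q=2+\log(d/\delta)$, and suppose*
$$\eta:=\sqrt{\frac{d+\log n+q/p}n}\le\frac12.$$
*With probability at least $1-\delta$, every $(\lambda,s)\in\mathcal A$ satisfies*
$$\sum_k|P_na_k|+|(P_n-P)H(U)|+|(P_n-P)\Psi(a)|\le C\eta.$$

*Proof.* We bound the $L_q$ norm of the supremum of each term by $C\eta$. Markov's inequality then gives the result, since $e^{-q}\le\delta$.

*Step 1: relative errors.* Let $\zeta$ be the supremum of $|P_n(I)/P(I)-1|$ over all $d$ coordinates and all half-lines $I$ of probability at least $p$. By the quantile transform, $\zeta$ is bounded by the maximum of $2d$ variables, each distributed as $\sup_{p\le t\le1}|G_n(t)/t-1|$. Here $G_n$ is the empirical distribution function of $n$ uniform variables. The process $G_n(t)/t$ is a martingale as $t$ decreases. Doob's $L_q$ inequality and Bernstein's inequality give
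$$\|\zeta\|_{L_q}\le2(2d)^{1/q}\|G_n(p)/p-1\|_{L_q}\le C\Big(\sqrt{\frac q{np}}+\frac q{np}\Big)\le C\eta.$$
Suppose $h\ge0$ is a monotone function of one coordinate, constant on $(-\infty,-\Theta]$ and on $[\Theta,\infty)$. Each nonempty set $\{h>t\}$ contains one of these tails. Integrating over $t$ gives
$$|(P_n-P)h|\le\zeta Ph.\tag{6}$$

*Step 2: the first term at one scale.* Let $m$ be a median of $X$, and put $v_k=u_k-u_k(m)=a_k-a_k(m)$. By monotonicity, $|a_k(X)|\ge|a_k(m)|$ with probability at least $1/2$. Hence $H(a_k(m))\le2PH(a_k)$ and $PH(v_k)\le6PH(a_k)$.

Write $v_k=\psi(v_k)+g(v_k)-g(-v_k)$ and apply (6) to the last two terms. With $A(\lambda,s)=\sum_k|(P_n-P)\psi(v_k)|$, we obtain, on $\mathcal A$,
$$\sum_k|P_na_k|\le6\zeta+A(\lambda,s),\qquad \sum_kP\psi(v_k)^2\le12.\tag{7}$$

Now fix $\lambda$. The value $v_k(x)$ is the integral from $0$ to $s_k$ of a function that is zero or has the sign of $x-m$. So for either sign of $s_k$, both $\psi((v_k)_+)$ and $\psi((-v_k)_+)$ are nondecreasing in $|s_k|$. Apply Lemma 3.5 with $\theta=\eta$ to these four families. For each family, the resulting suprema are nonnegative and independent across $k$, so their sum exceeds $6d+z$ with probability at most $e^{-z}$. Thus, with probability at least $1-4e^{-z}$,
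$$A(\lambda,s)\le5\eta\sum_kP\psi(v_k)^2+\frac{4(6d+z)}{n\eta}\qquad\text{for all }s\in\mathbb R^d.\tag{8}$$

*Step 3: the first term at all scales.* Define
$$\Gamma_\lambda(\mathbf x)=\sum_k\left[\min\Big\{\frac{|\mathbf x[k]+\boldsymbol w^\star[k]|}\lambda,R\Big\}+\min\Big\{\frac{|m+\boldsymbol w^\star[k]|}\lambda,R\Big\}\right].$$
Every summand is nonincreasing in $\lambda$, and $0\le\Gamma_\lambda\le2dR$. Partition $(0,\infty)$ into $J\le(nd)^2$ intervals $I_j$, on each of which $P\Gamma_\lambda$ varies by at most $2R/(n^2d)$. Choose $\lambda_j\in I_j$, and set $W_j=\sup_{I_j}\Gamma_\lambda-\inf_{I_j}\Gamma_\lambda$. Monotonicity gives $PW_j\le2R/(n^2d)\le1$.

If $|s_k|\le R$, the map $b\mapsto\phi(b+s_k)-\phi(b)$ is $1$-Lipschitz and constant on each side of $[-R,R]$. Therefore, when $\lambda\in I_j$ is replaced by $\lambda_j$ with $s$ fixed, the vector $(v_k)_k$ changes by at most $W_j$ in $\ell_1$ norm. For $(\lambda,s)\in\mathcal A$, it follows that
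$$A(\lambda,s)\le A(\lambda_j,s)+(P_n+P)W_j,$$
and that $\sum_kP\psi(v_k)^2\le14$ at $(\lambda_j,s)$. A union bound in (8) shows that, with probability at least $1-e^{-z}$,
$$\sup_{\mathcal A}A\le70\eta+\frac{4(6d+\log(4J)+z)}{n\eta}+\max_j(P_n+P)W_j.\tag{9}$$

The variable $nP_nW_j/(2R)$ is a sum of independent $[0,1]$-valued variables, with total mean at most $1/(nd)$. For $z\ge2$, Chernoff's bound gives
$$\mathbb P\Big(\max_jP_nW_j\ge\frac{2Rz}n\Big)\le(nd)^2\Big(\frac e{ndz}\Big)^z\le(e/z)^z.$$
So the last term of (9) has $L_q$ norm at most $CRq/n\le C\eta$. Also $d+\log(4J)+q\le Cn\eta^2$. Integrating the tail bound (9) and using (7), we conclude that
$$\Big\|\sup_{\mathcal A}\sum_k|P_na_k|\Big\|_{L_q}\le C\eta.\tag{10}$$

*Step 4: the other terms.* For a family $h$ indexed by $\mathcal A$, put $\mathcal D(h)=\|\sup_{\mathcal A}|(P_n-P)h|\|_{L_q}$. Let $\chi$ be $1$-Lipschitz with $\chi(0)=0$. Symmetrization, contraction and the converse symmetrization inequality, together with $\|\sum_i\sigma_i\|_{L_q}\le\sqrt{qn}$, give
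$$\mathcal D(\chi\circ h)\le8\mathcal D(h)+4\sqrt{q/n}\,\sup_{\mathcal A}|Ph|.\tag{11}$$
We have $PU=0$, and $\mathcal D(U)\le C\eta$ by (10). Hence $H(U)$, $\psi(U)^2/2$ and $g(\pm U)$ all have $\mathcal D\le C\eta$.

Applying (6) to $\psi((\pm a_k)_+)^2$ and $g(\pm a_k)$ gives the same bound for $\sum_k\psi(a_k)^2$ and $\sum_kg(\pm a_k)$. Finally, apply (11) with $\chi(t)=t_+$ to $h=\sum_kg(\pm a_k)-g(\pm U)$. Here $|Ph|\le C$ by Lemma 3.4. This covers every term of $\Psi$. ∎

### 3.2. Proof of Theorem 3.1

Work on the event of Lemma 3.6, which does not depend on the label errors. Let $\boldsymbol w^{(k)}$ be $\boldsymbol w$ with its $k$th entry reset to $\boldsymbol w^\star[k]$. With $\hat a_{ik}=a_k(\mathbf x_i[k])-P_na_k$, we have
$$\frac{r_i(\boldsymbol w)}\lambda=\sum_k\hat a_{ik}-\frac{\xi_i-\bar\xi}\lambda,\qquad \frac{r_i(\boldsymbol w^{(k)})}\lambda=\frac{r_i(\boldsymbol w)}\lambda-\hat a_{ik}.$$
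Suppose $\boldsymbol w\in\mathcal C_\Theta$ and $N=N_\lambda(\boldsymbol w)\le1$. By Lemma 3.6, $(\hat a_{ik})_k$ is within $C\eta$ of $(a_k(\mathbf x_i[k]))_k$ in $\ell_1$ norm. Since $H$ and $\Psi$ are Lipschitz, Lemmas 3.3, 3.4 and 3.6 give an absolute constant $C_0$ such that
$$|\mathcal L_\lambda(\boldsymbol w)-N|\le C_0(N^{3/2}+\eta)+\nu/\lambda,\tag{12}$$
$$\sum_k\big[\mathcal L_\lambda(\boldsymbol w)-\mathcal L_\lambda(\boldsymbol w^{(k)})\big]\ge\mathcal L_\lambda(\boldsymbol w)-\frac N{16}-C_0(N^{3/2}+\eta)-\frac{6\nu}\lambda.\tag{13}$$
Choose $\kappa\le1/2$ with $C_0(2\kappa)^{3/2}\le\kappa/32$. Then choose the constant in (1) so that $\eta\le1/2$ and $C_0\eta\le\kappa/32$. Put $\lambda_*=96\nu/\kappa$.

*The scale bounds the error.* We claim that $N_\lambda(\boldsymbol w)\le2\kappa$ for every positive $\lambda\ge\max\{\Lambda(\boldsymbol w),\lambda_*\}$. Indeed, $N_\lambda(\boldsymbol w)$ is continuous in $\lambda$ and tends to zero as $\lambda\to\infty$. If the claim failed, some $\lambda'>\lambda$ would have $N_{\lambda'}(\boldsymbol w)=2\kappa$. Then (12) would give $\mathcal L_{\lambda'}(\boldsymbol w)\ge2\kappa-\kappa/8>\kappa$, contradicting $\lambda'>\Lambda(\boldsymbol w)$. By (5), the claim implies
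$$\|\boldsymbol w-\boldsymbol w^\star\|\le\frac3p\max\{\Lambda(\boldsymbol w),\lambda_*\}.\tag{14}$$

*The scale contracts.* Suppose $\lambda=\Lambda(\boldsymbol w_\tau)>0$. The update ensures $\mathcal L_\lambda(\boldsymbol w_{\tau+1})\le\kappa$. Since $H(cu)\le c^2H(u)$ for $c\ge1$,
$$\Lambda(\boldsymbol w_{\tau+1})^2\le\lambda^2\,\mathcal L_\lambda(\boldsymbol w_{\tau+1})/\kappa.$$
In particular, the scale never increases. If $\lambda>\lambda_*$, the claim shows that the right side of (13) at $\boldsymbol w_\tau$ is at least
$$\kappa-\kappa/8-\kappa/16-\kappa/16=3\kappa/4.$$
Updating coordinate $k$ does at least as well as resetting it. So the conditional mean of $\mathcal L_\lambda(\boldsymbol w_{\tau+1})$ is at most $\kappa(1-3/(4d))$. Consequently $Y_\tau=\Lambda(\boldsymbol w_\tau)^2\,1\{\Lambda(\boldsymbol w_\tau)>\lambda_*\}$ satisfies
$$\mathbb E_{\rm alg}Y_\tau\le\Big(1-\frac3{4d}\Big)^\tau Y_0\le2^{-\tau/d}Y_0.\tag{15}$$

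*The initial scale.* Take any $\lambda>\max\{\lambda_*,\|\boldsymbol w_0-\boldsymbol w^\star\|/(2\sqrt\kappa)\}$. Then $N_\lambda(\boldsymbol w_0)\le\kappa/2$ by (5), so $\mathcal L_\lambda(\boldsymbol w_0)<\kappa$ by (12). Hence $Y_0\le\|\boldsymbol w_0-\boldsymbol w^\star\|^2/(4\kappa)$.

Combining this with (14) and (15) proves (2). In the noiseless case the bound (2) is summable in $\tau$, which gives almost sure convergence, and (14) is the last assertion. ∎

### 3.3. Proof of Theorem 3.2

Draw $\boldsymbol w^\star$ uniformly from a cube $Q\subseteq\mathcal C_\Theta$. It suffices to show that the average failure probability exceeds $\delta$.

Condition on the probes and on the estimator's randomness. The cube splits into finitely many boxes on which the labels are affine in the parameter, with linear part $(\phi'(\boldsymbol w[k]+\mathbf x_i[k]))_{i,k}$. Suppose this matrix has a nonzero kernel vector on a box. Each line in that direction contains at most one correctly decoded point of the box. By Fubini's theorem, the correctly decoded points of the box form a null set. Thus, if every box has such a kernel, the estimator fails almost surely. This settles the case $n<d$.

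Now suppose $n<\log(d/\delta)/(7p)$, and let $b>0$ be small.

- If $p=\mathbb P(X\ge\Theta)$, take $Q=[-\Theta,-\Theta+b]^d$ and $I_b=[\Theta-b,\infty)$.
- Otherwise, take $Q=[\Theta-b,\Theta]^d$ and $I_b=(-\infty,-\Theta+b]$.

If no probe has its $k$th entry in $I_b$, the $k$th column of the matrix is all zeros throughout $Q$ in the first case, and all ones in the second. Two such columns produce a kernel vector.

As $b\downarrow0$, we have $\mathbb P(X\in I_b)\to p$. Split the coordinates into two groups of size at least $d/3$, and use $1-p\ge4^{-p}$. The probability that each group contains such a column has a limit of at least
$$\big(1-\exp(-d\,4^{-np}/3)\big)^2.$$
Our assumptions give $d\,4^{-np}/3\ge d^{4/5}\delta^{1/5}/3\ge2\sqrt\delta$. Since $(1-e^{-2\sqrt\delta})^2>\delta$, a sufficiently small $b$ completes the proof. ∎

## 4. CENTERED GRADIENT DESCENT

In this section the labels are noiseless. We run the update of [1] on the whole dataset at every step:
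$$\boldsymbol w_{\tau+1}=\mathcal P_{\mathcal C_\Theta}\big(\boldsymbol w_\tau-\mu\nabla\hat{\mathcal L}(\boldsymbol w_\tau)\big),\qquad \nabla\hat{\mathcal L}(\boldsymbol w)=\frac1n\sum_ir_i(\boldsymbol w)\,\phi'(\boldsymbol w+\mathbf x_i).\tag{16}$$
Here $\mathcal P_{\mathcal C_\Theta}$ is the Euclidean projection, and $\phi'$ acts entrywise.

**Theorem 4.1.** *Let $X$ be any random variable with $\mathcal T>0$, and suppose $n\ge C(d+\log(1/\delta))/\mathcal T^2$. With probability at least $1-\delta$, simultaneously for all $\boldsymbol w^\star,\boldsymbol w_0\in\mathcal C_\Theta$, all $0<\mu\le1/\mathcal V$ and all $\tau\ge0$, the iterates (16) satisfy*
$$\|\boldsymbol w_\tau-\boldsymbol w^\star\|\le(1-\mu\mathcal T/2)^\tau\|\boldsymbol w_0-\boldsymbol w^\star\|.$$

The admissible step sizes include the choice $2\mathcal T/(9\mathcal S^2)$ of [1].

*Proof.* Put $\ell=d+2+\log(1/\delta)\le n$. For $\alpha\in\mathbb R^d$, let $B(\alpha)$ be the $n\times d$ matrix with entries $\phi'(\mathbf x_i[k]+\alpha_k)-\mathbb P(X+\alpha_k\ge0)$. With $\mathbf 1$ the all-ones vector, define
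$$\hat\Sigma(\alpha,\beta)=n^{-1}B(\alpha)^TB(\beta)-n^{-2}B(\alpha)^T\mathbf 1\mathbf 1^TB(\beta).$$
For $h=\boldsymbol w-\boldsymbol w^\star$, integration along a segment gives
$$\nabla\hat{\mathcal L}(\boldsymbol w)=\int_0^1\hat\Sigma(\boldsymbol w,\boldsymbol w^\star+th)\,h\,dt.$$
The matrix $\Sigma(\alpha,\beta)=n^{-1}\mathbb E[B(\alpha)^TB(\beta)]$ is diagonal, with entries
$$\mathbb P(X\ge-\min\{\alpha_k,\beta_k\})\,\mathbb P(X<-\max\{\alpha_k,\beta_k\}).$$
These lie in $[\mathcal T,\mathcal V]$ for $\alpha,\beta\in\mathcal C_\Theta$ (compare [1, Lemma 3.3]), so $\|\mathrm{Id}-\mu\Sigma\|\le1-\mu\mathcal T$. Projection is nonexpansive, so it suffices to have $\sup\|\hat\Sigma-\Sigma\|\le\mathcal T/2$. By Markov's inequality, this follows from
$$\Big\|\sup_{\alpha,\beta}\|\hat\Sigma(\alpha,\beta)-\Sigma(\alpha,\beta)\|\Big\|_{L_\ell}\le C\sqrt{\ell/n}.\tag{17}$$

*One vector.* For $I\subseteq[d]=\{1,\dots,d\}$, let $B_I$ be the corresponding column submatrix. Define the seminorm $|z|_I=\sup_\alpha\|B_I(\alpha)^Tz\|$ on $\mathbb R^n$. Then $|z|_I^2=\sum_{k\in I}|z|_{\{k\}}^2$ is a sum of independent variables. Half-lines are nested, so symmetrization and Lévy's inequality give $\mathbb E\exp(\theta|z|_{\{k\}})\le4\exp(2\theta^2\|z\|^2)$ for all $\theta>0$. Hence $\mathbb E\exp(|z|_{\{k\}}^2/(C\|z\|^2))\le e$, and
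$$\mathbb P\big(|z|_I>C\|z\|\sqrt{d+t}\big)\le e^{-t}.\tag{18}$$

*A set of vectors.* For bounded $Z\subset\mathbb R^n$, let $\omega(Z)=\mathbb E\sup_{z\in Z}\langle\boldsymbol\gamma,z\rangle$, with $\boldsymbol\gamma$ standard Gaussian. The majorizing measure theorem [16, Chapter 2] provides sets $Z_j\subseteq Z$ with at most $2^{2^j}$ points such that
$$\sup_{z\in Z}\sum_{j\ge0}2^{j/2}\operatorname{dist}(z,Z_j)\le C\omega(Z).$$
Let $j_0$ be the least integer with $2^{j_0}\ge\ell$, and let $t\ge3$. By (18) and a union bound, with probability at least $1-Ce^{-t\ell/2}$, every $z\in Z_j\cup(Z_j-Z_{j-1})$ with $j\ge j_0$ satisfies $|z|_I\le C\sqrt{t2^j}\|z\|$. Summing along nearest points from level $j_0$ and integrating the tail gives
$$\Big\|\sup_{z\in Z}|z|_I\Big\|_{L_\ell}\le C\Big(\omega(Z)+\sqrt\ell\sup_{z\in Z}\|z\|\Big).\tag{19}$$
Taking $Z$ to be the unit ball shows that $\sup_\alpha\|B(\alpha)\|$ has $L_\ell$ norm at most $C\sqrt n$.

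*Off-diagonal entries.* Fix $I$ and condition on the columns in $I^c$. Put $Z=\{B_{I^c}(\beta)v:\beta\in\mathbb R^d,\ \|v\|\le1\}$. Each $|\boldsymbol\gamma|_{\{k\}}$ is at most $|\sum_i\gamma_i|$ plus the largest absolute partial sum of the $\gamma_i$ in decreasing order of column $k$. Doob's inequality gives $\mathbb E_{\boldsymbol\gamma}|\boldsymbol\gamma|_{\{k\}}^2\le9n$. Thus $\omega(Z)=\mathbb E_{\boldsymbol\gamma}|\boldsymbol\gamma|_{I^c}\le3\sqrt{nd}$. Apply (19) conditionally, and then use the bound on $\sup_\beta\|B(\beta)\|$, to get
$$\Big\|\sup_{\alpha,\beta}\|B_I(\alpha)^TB_{I^c}(\beta)\|\Big\|_{L_\ell}\le C\sqrt{n\ell}.$$
The off-diagonal part of a matrix is four times the average, over all $I$, of its $I\times I^c$ block padded with zeros. So the same bound holds for the off-diagonal part of $B(\alpha)^TB(\beta)$.

*Remaining terms.* Expanding the product of two centered indicators shows that each diagonal entry of $n^{-1}B(\alpha)^TB(\beta)-\Sigma(\alpha,\beta)$ has magnitude at most $3|\mathbf 1|_{[d]}/n$. The rank-one term in $\hat\Sigma$ has norm at most $(|\mathbf 1|_{[d]}/n)^2$. By (18), both have $L_\ell$ norm at most $C\sqrt{\ell/n}$. This proves (17). ∎

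No choice of step size makes (16) globally convergent under condition (1) alone.

**Proposition 4.2 (Spurious fixed points).** *Let $d=2$, $\Theta=1$, $\boldsymbol w^\star=(1,1)$ and $p=n^{-1/2}$. Let $X$ equal $-2,0,2$ with probabilities $p,1-2p,p$. As $n\to\infty$, with probability at least $e^{-2}/36-o(1)$, the centered gradient vanishes at a point of $(-1,0)^2$.*

*Proof.* For $\boldsymbol w\in(-1,0)^2$, we have $\phi'(\boldsymbol w[k]+X)=1\{X=2\}$ and
$$\phi(\boldsymbol w[k]+X)-\phi(1+X)=\boldsymbol w[k]\,1\{X=2\}+1\{X=-2\}-1.$$
In each column, each of the values $\pm2$ occurs $(1+o_{\mathbb P}(1))/p$ times. The number of probes equal to $(2,2)$ has mean one. It follows that $n\nabla\hat{\mathcal L}(\boldsymbol w)=M\boldsymbol w+c$ on $(-1,0)^2$, where
$$pM=\mathrm{Id}+o_{\mathbb P}(1),\qquad c_k=D_k-2+o_{\mathbb P}(1).$$
Here $D_1$ and $D_2$ count the probes equal to $(2,-2)$ and $(-2,2)$. They converge jointly to independent Poisson variables of mean one, so $\mathbb P(D_1=D_2=3)\to e^{-2}/36$. On that event, $-M^{-1}c=-p\,((1,1)+o_{\mathbb P}(1))$, which lies in $(-1,0)^2$ except with vanishing probability. ∎

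In this example $np=\sqrt n$, so Theorem 3.1 applies with failure probability $e^{-\Omega(\sqrt n)}$.

## 5. CONCLUSIONS

For every input distribution with $p>0$, exact decoding in the additive ReLU model has sample complexity of order $d+\log(d/\delta)/p$. Centered Huber coordinate descent attains it with a distribution-free linear rate. Centered gradient descent also converges on a single dataset, but can need many more samples from a worst-case start. As in [1], the probability in Theorem 3.1 refers to a fixed $\boldsymbol w^\star$. We do not know whether an efficient method can decode all $\boldsymbol w^\star$ simultaneously at the optimal sample size, and we have not optimized the absolute constants.
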